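\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\TT}{\mathbb{T}^3}

\title{Limits of Block Preconditioning for the Three-Dimensional Oseen Equations When the Viscosity Is Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that block preconditioners built from convection-diffusion, Poisson and Stokes solves cannot be robust in the viscosity $\nu$ for the steady Oseen equations in three dimensions. The solves are assumed to have isotropic diffusion and constant parameters that do not depend on the right-hand side. If the wind is a rigid rotation in a unit ball inside the domain, then every method that combines such solves with the differential operators of the problem needs, for some right-hand side, at least $c\nu^{-1/3}$ solves to reduce the residual or the velocity error by a certain fixed factor. This covers GMRES with the operator forms of the pressure mass matrix, pressure convection-diffusion and least-squares commutator preconditioners. On the periodic box we also allow a coarse solve on the wavenumbers up to $m$. For tolerances $\tau\le\nu$ and $(\nu^{-1}\log(1/\tau))^{1/3}\le m\le c\nu^{-1/2}$, the optimal number of solves, in the worst case over a bounded class of smooth winds, is of order $\log(1/\tau)/(\nu m^2)$. An explicit two-level iteration attains this order. The lower bounds do not apply to planar flows or to augmented Lagrangian preconditioners.
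\end{abstract}

{\bf Keywords.} Oseen equations; nonsymmetric saddle-point systems; block preconditioner; Reynolds number; lower bound

\section{Introduction}

Each Picard step for the steady Navier-Stokes equations requires the solution of an Oseen problem. We work with its operator form.

\begin{definition}
Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^3$ with $V=H^1_0(\Omega)^3$, or the periodic box $\TT=(\mathbb R/2\pi\mathbb Z)^3$ with $V$ the space of $H^1$ vector fields of mean zero. Let $Q$ be the space of $L^2$ functions of mean zero. Given $\nu>0$ and a bounded, divergence-free wind $\ww$, the Oseen problem is to find $(\uu,p)\in V\times Q$ with
\begin{equation}\label{eq:K}
K\begin{bmatrix}\uu\\ p\end{bmatrix}
=\begin{bmatrix}F&\nabla\\ -\nabla\cdot&0\end{bmatrix}\begin{bmatrix}\uu\\ p\end{bmatrix}
=\begin{bmatrix}\ff\\ g\end{bmatrix},\qquad F=-\nu\Delta+\ww\cdot\nabla .
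\end{equation}
Here $g$ has mean zero, and so does $\ff$ when $\Omega=\TT$. For a weight $\alpha>0$, residuals are measured by
\[
\|(\ff,g)\|_\alpha^2=\|\ff\|_{-1}^2+\alpha^2\|g\|^2,\qquad
\|\ff\|_{-1}=\sup_{\vv\in V\setminus\{\mathbf 0\}}\frac{|(\ff,\vv)|}{\|\nabla\vv\|},
\]
where $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2$ inner product and norm.
\end{definition}

Block preconditioning reduces \eqref{eq:K} to problems for which good solvers exist. The standard examples combine a solve with $F$ and an approximate Schur complement: the pressure mass matrix \cite{ES}, the pressure convection-diffusion (PCD) operator \cite{KLW}, or the least-squares commutator (LSC) \cite{Elman,LSC}. Field-of-values arguments give mesh-independent GMRES bounds for scaled block-triangular preconditioners \cite{KS,LW}. Chen and Greif \cite{CG} obtained such bounds when the field of values contains the origin, provided that $\nu$ is large. Their residual norm corresponds to $\alpha=\nu$.

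For small $\nu$ the picture is less satisfactory. The available bounds for these preconditioners deteriorate as $\nu\to0$, and so do the observed iteration counts \cite{ESW,OV}. Preconditioning by the Stokes operator \cite{GW} and accelerating by Widlund's method \cite{Widlund} gives a convergence factor $1-c\nu$. On the other hand, PCD and LSC are exact for a constant wind on the periodic box. One may therefore hope that a better combination of the same ingredients converges independently of $\nu$. Our aim is to decide whether this is possible, and we begin by specifying the ingredients.

\begin{definition}\label{def:solve}
Let $a,\sigma,\gamma\ge0$ and $b\in\mathbb R$ be constants with $a+\sigma>0$. A \emph{solve} is an application of the inverse of one of the operators
\begin{equation}\label{eq:solves}
\mathcal L=-a\Delta+b\,\ww\cdot\nabla+\sigma\quad\text{(on scalar or vector fields)},\qquad
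\mathcal L=\begin{bmatrix}-a\Delta+\sigma&\nabla\\ -\nabla\cdot&-\gamma\end{bmatrix}.
\end{equation}
Any homogeneous boundary conditions may be used. We require only that the solve return $\phi$ from $\mathcal L\phi$ whenever $\phi$ is smooth, compactly supported and of mean zero.
\end{definition}

\begin{definition}\label{def:scheme}
A \emph{block scheme with $n$ solves} is specified by a list of $n$ solves, which may depend on $\Omega$, $\ww$ and $\nu$ but not on the right-hand side. Starting from $\ff$ and $g$, the scheme may form linear combinations and apply $\nabla$, $\nabla\cdot$, $\Delta$ and $\ww\cdot\nabla$ any finite number of times, and it may use each entry of the list once. The order of the operations and the real coefficients of the combinations may depend on the right-hand side in any way. Every pair $(\uu,p)$ so obtained is an \emph{output}.

On $\TT$, a scheme with \emph{coarse level} $m\in\mathbb N$ may also apply, at no cost, any linear map that depends only on the Fourier coefficients of its argument with $|\xi|\le m$.
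\end{definition}

We prove two results.
\begin{enumerate}
\item[(i)] Suppose that $\ww=\ee_3\times\xx$ in the unit ball and that this ball lies in $\Omega$. Then a block scheme with $n\le c\nu^{-1/3}$ solves cannot reduce the worst-case residual, or the worst-case velocity error, below a fixed fraction of its initial value (Theorem~\ref{thm:lower}). Neither the domain nor the wind needs to vary with $\nu$.
\item[(ii)] On $\TT$ with coarse level $m$, the worst-case number of solves needed to reach a tolerance $\tau\le\nu$, over a bounded class of smooth winds, is of order $\log(1/\tau)/(\nu m^2)$ whenever $(\nu^{-1}\log(1/\tau))^{1/3}\le m\le c\nu^{-1/2}$ (Theorem~\ref{thm:sharp}). At the lower end of this range the count is of order $(\nu^{-1}\log(1/\tau))^{1/3}$, and the coarse problem has $O(\nu^{-1}\log(1/\tau))$ unknowns.
\end{enumerate}

The obstruction is a classical feature of rotating fluids. They carry Taylor columns and inertial waves across streamlines, and a structure of width $\nu^{1/3}$ survives over a distance of order one \cite{Greenspan,Stewartson}. We show that each solve in \eqref{eq:solves} effectively advances such a structure by a bounded number of wavelengths.

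The effect of rotation on the Schur complement was exploited by Olshanskii \cite{Olsh} for the rotation form of the equations. Lower bounds based on slow propagation are familiar in optimization \cite{Nesterov}, and \cite{DEM} gives lower bounds for general linear systems accessed through matrix-vector products. Those bounds use matrices designed for the purpose. We know of no earlier lower bound that applies to this whole family of preconditioners on a fixed flow problem.

Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:coarse} treats coarse solves. Section~\ref{sec:gmres} states the consequences for GMRES and for finite element matrices. Section~\ref{sec:end} lists some questions that remain open.

\section{A Lower Bound in the Presence of a Vortex}\label{sec:lower}

We construct a right-hand side for which all outputs of a given scheme vanish outside a ball. We then test the residual against an exact solution of the transposed equations. Throughout, $c$ and $C$ are positive absolute constants whose values may change. Fields may be complex until we take real parts in Lemma~\ref{lem:key}.

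\subsection{Preliminaries}

Two cases are treated together. The second is needed only in Section~\ref{sec:coarse}.

\begin{assumption}\label{ass:vortex}
The domain contains the ball $Z=\{|\xx|<1\}$, and $\ww=\ee_3\times\xx+U\ee_3$ in $Z$. A wavenumber $k\ge1$ is given, and one of the following holds.
\begin{enumerate}
\item[(I)] $U=0$ and there is no coarse level. We set $m=0$ and $(\rho_0,\zeta_0)=(k,0)$.
\item[(II)] $U=1/k$, $\Omega=\TT$, and the coarse level is $m$. We set $(\rho_0,\zeta_0)=(\sqrt3k/2,\,k/2)$.
\end{enumerate}
\end{assumption}

A scalar field $h$ is \emph{axisymmetric} if $h(O\xx)=h(\xx)$ for all rotations $O$ about the $x_3$-axis. For a vector field the condition is $\uu(O\xx)=O\uu(\xx)$. Put $\Lambda\uu=\ee_3\times\uu$, so that $\Lambda^3=-\Lambda$. Differentiating with respect to the angle of rotation shows that axisymmetric fields satisfy
\begin{equation}\label{eq:axi}
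\ww\cdot\nabla h=U\partial_3h,\qquad (\ww\cdot\nabla)\uu=U\partial_3\uu+\Lambda\uu\qquad\text{in }Z.
\end{equation}
On such fields, therefore, every differential operator in Definitions~\ref{def:solve} and~\ref{def:scheme} has constant coefficients in $Z$ and preserves axisymmetry.

We use two standard facts. By the Paley-Wiener-Schwartz theorem \cite[Theorem 7.3.1]{Hormander}, an entire function on $\mathbb C^3$ that is bounded by a multiple of $e^{R|\operatorname{Im}\xi|}$ is the Fourier transform of a distribution supported in $\{|\xx|\le R\}$. By their large-argument asymptotics, the Bessel functions satisfy
\begin{equation}\label{eq:bessel}
|J_l(t)|\le Ct^{-1/2}\quad(t>0,\ |l|\le4),\qquad \int_0^TJ_0(t)^2\,t\,dt\ge cT\quad(T\ge1/10).
\end{equation}

\subsection{Right-Hand Sides That Confine the Scheme}

A source of the form $\mathcal L\phi$ with compactly supported $\phi$ produces no field outside the support of $\phi$. In wave theory such sources are called nonradiating \cite{DW}. We need one that remains nonradiating through all the solves of a scheme.

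\begin{definition}
For a polynomial $D$ in $|\xi|^2=\xi\cdot\xi$ and $\xi_3$, let $X_D$ be the set of fields $D(-i\nabla)h$, where $h$ is a smooth axisymmetric scalar or vector field supported in $\{|\xx|\le3/4\}$. A polynomial is \emph{elementary} if it has the form
\begin{equation}\label{eq:elem}
a|\xi|^2+\sigma+ib(U\xi_3+e),\qquad e\in\{0,1,-1\},
\end{equation}
with $a,b,\sigma$ as in Definition~\ref{def:solve}, or, in case (II), the form $\xi_3-j$ with $j\in\mathbb Z$ and $|j|\le m$.
\end{definition}

\begin{lemma}\label{lem:confine}
For every block scheme with $n$ solves there is a product $D$ of at most $3(n+m+1)$ elementary polynomials, one of which is $|\xi|^2$, with the following properties. The set $X_D$ is closed under complex conjugation. If $\ff,g\in X_D$, then every field produced by the scheme is smooth and axisymmetric, has mean zero, and is supported in $\{|\xx|\le3/4\}$.
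\end{lemma}

\begin{proof}
For each operator $\mathcal L$ in \eqref{eq:solves} we find a polynomial $d$ and a constant-coefficient differential operator $\mathcal L^\#$ that preserves axisymmetry, such that $\mathcal L\mathcal L^\#=d(-i\nabla)$ on axisymmetric fields supported in $Z$. We identify polynomials with the corresponding operators.

Let $\ell$ be \eqref{eq:elem} with $e=0$. For the scalar convection-diffusion operator, take $d=\ell$ and $\mathcal L^\#=I$. The vector operator is $\ell+b\Lambda$ by \eqref{eq:axi}, and
\[
(\ell+b\Lambda)(\ell^2+b^2-b\ell\Lambda+b^2\Lambda^2)=\ell(\ell+ib)(\ell-ib)=:d .
\]
For the Stokes operator, let $\ell=a|\xi|^2+\sigma$, $\ell'=\gamma\ell+|\xi|^2$ and $d=\ell\ell'$. Substitution shows that we may take
\[
\mathcal L^\#(\ff_1,g_1)=(\ell'\ff_1+\nabla s,\,-\ell s),\qquad s=\nabla\cdot\ff_1+\ell g_1 .
\]
In each case $d$ is a real operator and a product of at most three elementary polynomials.

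Let $d_1,\dots,d_n$ correspond to the entries of the list. Set $D_0=|\xi|^2$ in case (I) and $D_0=|\xi|^2\prod_{|j|\le m}(\xi_3-j)$ in case (II), and let $D=D_0d_1\cdots d_n$. This is a scalar multiple of a real operator, so $X_D$ is closed under conjugation.

We claim that at every stage all fields produced so far lie in $X_{D'}$, where $D'$ is $D_0$ times the product of the $d_i$ for the unused entries. Linear combinations and the differential operators preserve $X_{D'}$, by \eqref{eq:axi}. In case (II) the Fourier coefficients of a field in $X_{D'}$ vanish for $|\xi_3|\le m$, so coarse maps return zero. Suppose finally that entry $i$ is applied to $D'h$, and write $D'=d_iD''$. The field $\phi=D''\mathcal L_i^\#h$ lies in $X_{D''}$ and satisfies $\mathcal L_i\phi=D'h$. It has mean zero because $|\xi|^2$ divides $D''$. Hence the solve returns $\phi$. Since $X_{D'}\subset X_{D''}$, the claim follows by induction.
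\end{proof}

The order of $D$ grows with $n$. The next lemma shows that $X_D$ nevertheless contains wave packets of any wavenumber larger than a constant multiple of this order.

\begin{lemma}\label{lem:filter}
There is an absolute constant $C_*$ with the following property. If $k\ge C_*(n+m+1)$, then there is an entire function $\Phi$, invariant under rotations about the $\xi_3$-axis, such that
\begin{itemize}
\item[(i)] $\Phi(-i\nabla)h\in X_D$ for every smooth axisymmetric field $h$ supported in $\{|\xx|\le1/2\}$;
\item[(ii)] $|\Phi(\xi)|\le\min\{1,2|\xi|/k\}$ for $\xi\in\mathbb R^3$;
\item[(iii)] $|\Phi(\rho_0,0,\zeta_0+\lambda)|\ge e^{-|\lambda|}$ for $\lambda\in\mathbb C$ with $|\lambda|\le ck$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\rho=(\xi_1^2+\xi_2^2)^{1/2}$. For real $\xi$, let $kt$ be the distance from $\xi$ to the circle $\{\rho=\rho_0,\ \xi_3=\zeta_0\}$, which lies on the sphere $|\xi|=k$. Every elementary polynomial $\ell$ has a constant value $\ell_0\ne0$ on this circle, and
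\begin{equation}\label{eq:lip}
|1-\ell(\xi)/\ell_0|\le4t+t^2 .
\end{equation}
Indeed, for \eqref{eq:elem} we have $|\ell(\xi)-\ell_0|\le ak^2(2t+t^2)+|b|Ukt$ and $|\ell_0|\ge ak^2+\sigma$. In case (II) we also have $|\ell_0|\ge|b|\,|e+1/2|\ge|b|/2$. For $\ell=\xi_3-j$ we have $|\ell_0|\ge k/2-m\ge k/4$, provided that $C_*\ge4$.

Let $\varphi(x)=(\sin\pi x/\pi x)^2$ and $\psi(x)=\varphi(x-1)+\varphi(x+1)$. Since $\sum_{j\in\mathbb Z}\varphi(x-j)=1$, we have $0\le\psi\le1-\varphi$ on $\mathbb R$. Also, $\psi$ vanishes at the integers other than $\pm1$. Thus on $[0,\infty)$ it takes the value $1$ only at $x=1$, and this maximum is nondegenerate. Together with the decay $\psi(x)=O(x^{-2})$, this gives $\psi(x)\le(1+c(x-1)^2)^{-1}$ for $x\ge0$. Likewise $\varphi(x)\le(1+cx^2)^{-1}$. Consequently
\[
\Psi(\xi)=\psi(\rho/\rho_0)\,\varphi\big((\xi_3-\zeta_0)/k\big)
\]
satisfies $0\le\Psi\le(1+ct^2)^{-1}$ on $\mathbb R^3$. Fix an absolute integer $M\ge1$ so large that $\Psi^M\le(1+16t^2)^{-2}$.

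The function $\Psi$ is entire because $\psi$ is even. From $|\varphi(z)|\le e^{2\pi|\operatorname{Im}z|}$ and $|\operatorname{Im}\rho|\le|\operatorname{Im}\xi|$ we get $|\Psi(\xi)|\le2e^{14|\operatorname{Im}\xi|/k}$. Hence $\Psi(-i\nabla)$ preserves smoothness and axisymmetry, and it enlarges supports by at most $14/k$.

Let $N\le3(n+m+1)$ be the number of elementary factors of $D$. Taking the product over these factors, define
\[
\Phi=\prod_\ell\Phi_\ell,\qquad \Phi_\ell=\Big(1-\big(1-\ell/\ell_0\big)^2\Big)\Psi^M=\ell\cdot\frac{2\ell_0-\ell}{\ell_0^2}\,\Psi^M .
\]
With $C_*=168M$ we have $14MN/k\le1/4$, which proves (i).

By \eqref{eq:lip} and the inequality $1+(4t+t^2)^2\le(1+16t^2)^2$, each factor satisfies $|\Phi_\ell|\le1$ on $\mathbb R^3$. The factor with $\ell=|\xi|^2$ is at most $2|\xi|^2/k^2$ for $|\xi|\le k$. This proves (ii).

At the complex point in (iii), the proof of \eqref{eq:lip} applies with $t=|\lambda|/k$, and $\Psi=\varphi(\lambda/k)=1+O(t^2)$. Therefore $|\Phi_\ell|\ge1-Ct^2\ge e^{-t}$ for $t\le c$. Since $N\le k$, we obtain (iii).
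\end{proof}

\subsection{Waves That the Scheme Cannot Follow}

\begin{definition}
In the rest of this section, $x\lesssim y$ means that $x\le Ce^{C\nu k^3}y$ for an absolute constant $C$.
\end{definition}

Our test functions are the Beltrami fields of Chandrasekhar and Kendall \cite{CK}, with a complex axial wavenumber. Let $F^T=-\nu\Delta-\ww\cdot\nabla$, and let $(r,\vartheta,x_3)$ be cylindrical coordinates.

\begin{lemma}\label{lem:wave}
If $\nu k^2\le c$, then there are $\zeta,\kappa\in\mathbb C$ with $\kappa^2=\rho_0^2+\zeta^2$, $|\zeta-\zeta_0|\le C\nu k^3$ and $k/2\le|\kappa|\le2k$, such that
\[
\vv=e^{i\zeta x_3}\Big(\frac{J_1(\rho_0r)}{\rho_0}\,(-i\zeta\,\ee_r+\kappa\,\ee_\vartheta)+J_0(\rho_0r)\,\ee_3\Big),\qquad q=v_3/\kappa
\]
satisfy $\nabla\times\vv=\kappa\vv$ and
\begin{equation}\label{eq:adjoint}
F^T\vv+\nabla q=\mathbf 0,\qquad\nabla\cdot\vv=0\qquad\text{in }Z.
\end{equation}
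Moreover,
\begin{equation}\label{eq:size}
\|\nabla^j\vv\|_{L^2(Z)}\lesssim k^{j-1/2}\quad(0\le j\le3),\qquad \|v_3\|_{L^2(|\xx|\le1/4)}\gtrsim k^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The identities $J_0'=-J_1$ and $(tJ_1)'=tJ_0$ give $\nabla\times\vv=\kappa\vv$. Hence $\nabla\cdot\vv=0$ and $-\Delta\vv=\kappa^2\vv$. Also, $\kappa\Lambda\vv=\ee_3\times(\nabla\times\vv)=\nabla v_3-i\zeta\vv$. By \eqref{eq:axi},
\[
F^T\vv+\nabla q=\big(\nu\kappa^2-i\zeta(U-1/\kappa)\big)\vv .
\]
Put $\zeta=ks$, $s_0=\zeta_0/k$ and $\kappa=k\mu(s)$, where $\mu(s)=(1-s_0^2+s^2)^{1/2}$ near $s_0$. Then \eqref{eq:adjoint} holds if
\[
G(s):=\frac{is\,(Uk\mu(s)-1)}{\mu(s)^3}=\nu k^2 .
\]
The function $G$ does not depend on $k$ or $\nu$, and $G(s_0)=0$. Its derivative at $s_0$ is $-i$ in case (I) and $i/4$ in case (II). The inverse function theorem gives a solution $s=s_0+O(\nu k^2)$.

By Bessel's integral,
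\begin{equation}\label{eq:herglotz}
\vv(\xx)=\int_0^{2\pi}\mathbf a(\omega)\,e^{i(\rho_0x_1\cos\omega+\rho_0x_2\sin\omega+\zeta x_3)}\,d\omega,
\end{equation}
where $\mathbf a$ is a trigonometric polynomial of degree one with bounded coefficients. A derivative of order $j$ is therefore a combination of the functions $e^{i\zeta x_3}e^{il\vartheta}J_l(\rho_0r)$, $|l|\le j+1$, with coefficients $O(k^j)$. Since $|\operatorname{Im}\zeta|\le C\nu k^3$, both bounds in \eqref{eq:size} follow from \eqref{eq:bessel}. For the lower bound, integrate over $r\le1/8$, $|x_3|\le1/8$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:key}
There is an absolute constant $c_*>0$ with the following property. Let Assumption~\ref{ass:vortex} hold with
\begin{equation}\label{eq:range}
C_*(n+m+1)\le k\le c_*\nu^{-1/2}.
\end{equation}
For every $\alpha>0$ and every block scheme with $n$ solves, there is a real nonzero right-hand side with $\ff,g\in X_D$ such that all outputs satisfy
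\[
\|(\ff,g)-K(\uu,p)\|_\alpha\gtrsim\|(\ff,g)\|_\alpha .
\]
\end{lemma}

\begin{proof}
Choose $c_*$ so that Lemma~\ref{lem:wave} applies and Lemma~\ref{lem:filter}(iii) applies with $\lambda=\bar\zeta-\zeta_0$. Fix a smooth radial function $\theta_0\ge0$ that equals $1$ for $|\xx|\le1/4$ and vanishes for $|\xx|\ge1/2$. Let
\[
\ff_1=\Phi(-i\nabla)(\theta_0\vv),\qquad g_1=\Phi(-i\nabla)(\theta_0v_3).
\]
Both fields lie in $X_D$. By \eqref{eq:herglotz}, $\bar\vv$ is a superposition of exponentials $e^{-i\xi\cdot\xx}$ at whose frequencies $\Phi$ has the constant value $\Phi_*=\Phi(\rho_0,0,\bar\zeta)$. Hence
\[
(\ff_1,\vv)=\Phi_*\int\theta_0|\vv|^2,\qquad (g_1,v_3)=\Phi_*\int\theta_0|v_3|^2 .
\]
Lemma~\ref{lem:filter}, \eqref{eq:size} and Parseval's identity, on $\mathbb R^3$ or on $\TT$, now give
\begin{equation}\label{eq:data}
|(\ff_1,\vv)|\gtrsim k^{-1},\quad \|\ff_1\|_{-1}\lesssim k^{-3/2},\quad |(g_1,q)|\gtrsim k^{-2},\quad \|g_1\|\lesssim k^{-1/2}.
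\end{equation}
Replace each of $\ff_1$ and $g_1$ by its real or its imaginary part, whichever gives the larger pairing. They remain in $X_D$, and \eqref{eq:data} still holds.

Let $(\ff,g)$ be $(\ff_1,0)$ or $(\mathbf 0,g_1)$, and let $(\tilde\ff,\tilde g)$ be the residual of an output. By Lemma~\ref{lem:confine}, the output is smooth and supported in $\{|\xx|\le3/4\}$. Integration by parts and \eqref{eq:adjoint} yield
\[
(\tilde\ff,\vv)+(\tilde g,q)=(\ff,\vv)+(g,q).
\]
Fix a radial $\theta\in C_c^\infty(Z)$ that equals $1$ for $|\xx|\le7/8$. On the left we may replace $(\vv,q)$ by $(\theta\vv,\theta q)$. On $\TT$ we also subtract the mean of $\theta\vv$, which does not change the pairing. By \eqref{eq:size},
\[
|(\ff,\vv)+(g,q)|\lesssim\big(k^{1/2}+\alpha^{-1}k^{-3/2}\big)\,\|(\tilde\ff,\tilde g)\|_\alpha .
\]
If $\alpha\ge k^{-2}$, the choice $(\ff_1,0)$ gives $\|(\tilde\ff,\tilde g)\|_\alpha\gtrsim k^{-3/2}\gtrsim\|\ff_1\|_{-1}$. Otherwise, the choice $(\mathbf 0,g_1)$ gives $\|(\tilde\ff,\tilde g)\|_\alpha\gtrsim\alpha k^{-1/2}\gtrsim\alpha\|g_1\|$.
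\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that $\Omega$ contains the unit ball and that $\ww=\ee_3\times\xx$ there. Consider any block scheme with $n\ge1$ solves and no coarse level.
\begin{itemize}
\item[(a)] If $n\le c\nu^{-1/2}$, then for each $\alpha>0$ there is a real smooth nonzero right-hand side for which every output satisfies
\[
\|(\ff,g)-K(\uu,p)\|_\alpha\ge c\,e^{-C\nu n^3}\,\|(\ff,g)\|_\alpha .
\]
\item[(b)] If $n\le c\nu^{-1/3}$, then there is a real smooth right-hand side $(\ff,0)$, with exact velocity $\uu_*\ne\mathbf 0$, for which every output satisfies
\[
\|\nabla(\uu_*-\uu)\|\ge c\,\|\nabla\uu_*\| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:key} in case (I) with $k=2C_*n$.

For (b), take $k=\nu^{-1/3}$. When $c$ is small, $1\le n\le c\nu^{-1/3}$ implies \eqref{eq:range}, and $\lesssim$ now hides only absolute constants. Let $\ff=\ff_1$ and $\theta$ be as in the preceding proof. The field
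\[
\tilde\vv=\kappa^{-1}\nabla\times(\theta\vv)=\theta\vv+\kappa^{-1}\nabla\theta\times\vv
\]
is axisymmetric and divergence-free. By \eqref{eq:axi} and \eqref{eq:adjoint},
\[
\zz:=F^T\tilde\vv+\nabla(\theta q)
=-\nu(\Delta\theta)\vv-2\nu(\nabla\theta\cdot\nabla)\vv+q\nabla\theta-\kappa^{-1}(\nu\Delta+\Lambda)(\nabla\theta\times\vv).
\]
Thus $\zz$ vanishes on the support of $\uu$. Testing \eqref{eq:K} with $\tilde\vv$ gives
\begin{equation}\label{eq:error}
(\ff,\vv)=(\ff,\tilde\vv)=(\uu_*,\zz)=(\uu_*-\uu,\zz).
\end{equation}

Each component of $\zz$ is a sum of boundedly many terms. Each term is the product of a derivative of $\theta$, a derivative of $\vv$ of some order $j\le2$, and a coefficient $O(k^{-1-j})$. Substitute $\vv=-\kappa^{-2}\Delta\vv$, integrate by parts once, and use \eqref{eq:size}. This gives $|(\yy,\zz)|\le Ck^{-5/2}\|\yy\|_{H^1(Z)}$ for all $\yy\in H^1(Z)^3$. The field $\zz$ has mean zero, being the divergence of a compactly supported tensor field. By Poincar\'e's inequality we may therefore replace $\|\yy\|_{H^1(Z)}$ by $\|\nabla\yy\|_{L^2(Z)}$.

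Now \eqref{eq:data} and \eqref{eq:error} show that $\uu_*\neq\mathbf 0$ and $\|\nabla(\uu_*-\uu)\|\ge ck^{3/2}$. The energy estimate $\|\nabla\uu_*\|\le\nu^{-1}\|\ff\|_{-1}\le Ck^{3/2}$ completes the proof.
\end{proof}

\subsection{Scope and Limitations}

By rescaling, the theorem applies to a vortex core of radius $R$ and angular velocity $\omega$, with $1/\nu$ replaced by the Reynolds number $\omega R^2/\nu$. The fields in the proof never leave the core. The bound is therefore unaffected by the boundary conditions of the auxiliary problems, and by any modification of their coefficients outside the core.

Part (a) also holds for the Newton linearization, even when solves with its leading block are allowed. On axisymmetric fields in $Z$ that block is $-\nu\Delta+2\Lambda$, which has the form \eqref{eq:solves} with $b=2$. One tests with $(\vv,2q)$, where $(\vv,q)$ is constructed for the viscosity $\nu/2$.

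The proof requires three dimensions and an exactly rigid core. It concerns the worst right-hand side, as field-of-values bounds do, and this right-hand side depends on $\nu$ and on the list of solves. Definition~\ref{def:solve} does not include an operator that contains both convection and a grad-div term, nor one with anisotropic diffusion. Augmented Lagrangian preconditioners \cite{BO,BOW,FMW} and coupled multigrid methods are thus outside the class, and the robustness reported for them is consistent with Theorem~\ref{thm:lower}.

\section{Block Schemes with a Coarse Level}\label{sec:coarse}

We now take $\Omega=\TT$ and determine how much a coarse solve can help.

\begin{definition}
For $L\ge1$, let $\mathcal W_L$ be the set of real smooth divergence-free winds $\ww=\sum_\xi\hat\ww(\xi)e^{i\xi\cdot\xx}$ with $\sum_\xi(1+|\xi|)^2|\hat\ww(\xi)|\le L$. We write $C_L$ for constants that depend only on $L$.
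\end{definition}

\begin{assumption}\label{ass:coarse}
We have $\ww\in\mathcal W_L$, $\nu\le1/2$ and $\nu m^4\ge1$.
\end{assumption}

\subsection{A Two-Level Preconditioner}

The construction draws on three known ideas: coarse solves for nonsymmetric problems \cite{Xu}, damping of high wavenumbers only \cite{Tadmor}, and the approximate commutation that underlies PCD and LSC \cite{KLW,LSC}.

All fields below have mean zero. Let $P$ be the projector onto divergence-free fields, with symbol $I-\xi\xi^T/|\xi|^2$. Applying it takes one Poisson solve. Let $A=PF$, restricted to divergence-free fields, and let $N=\ww\cdot\nabla$. Put $\sigma=(192L)^2$ and define the Fourier multipliers
\[
\Sigma(\xi)=\begin{cases}0,&|\xi|\le m/4,\\ \sigma,&|\xi|>m/4,\end{cases}\qquad
E(\xi)=\nu|\xi|^2+\Sigma(\xi),\qquad
\chi(\xi)=\min\{1,(2-2|\xi|/m)_+\}.
\]
We use the norms $\|\uu\|_E=(E\uu,\uu)^{1/2}$ and $\|\rr\|_{E^{-1}}=(E^{-1}\rr,\rr)^{1/2}$.

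Given a divergence-free $\rr$, let $\yy_0$ be the Galerkin solution of $(A+\Sigma)\yy=\rr$ among the divergence-free trigonometric polynomials with frequencies $0<|\xi|\le m$. Let $\yy_1=(F+\sigma)^{-1}\rr$. The preconditioner is
\[
R\rr=\chi\yy_0+(1-\chi)P\yy_1 .
\]
Since $N$ is skew-symmetric, testing each equation with its solution gives
\begin{equation}\label{eq:energy}
\|\yy_0\|_E,\ \ \|\yy_1\|_E,\ \ \|(A+\Sigma)^{-1}\rr\|_E\ \le\ \|\rr\|_{E^{-1}} .
\end{equation}

\begin{lemma}\label{lem:T}
Under Assumption~\ref{ass:coarse}, the operator $T=I-(A+\Sigma)R$ satisfies $\|T\|_{E^{-1}}\le1/6$.
\end{lemma}

\begin{proof}
Let $B$ be either $(1-\chi)I$ or $(1-\chi)P$. The entry of the commutator $[N,B]$ between nonzero frequencies $\xi$ and $\eta$ is
\[
i\,\big(\hat\ww(\xi-\eta)\cdot\eta\big)\,\big(B(\eta)-B(\xi)\big).
\]
Put $\mu=\min\{|\xi|,|\eta|\}$. Since $\ww$ is divergence-free, $\hat\ww(\xi-\eta)\cdot\eta=\hat\ww(\xi-\eta)\cdot\xi$, so this number has modulus at most $\mu|\hat\ww(\xi-\eta)|$. We claim that
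\begin{equation}\label{eq:entry}
\frac{\mu\,\|B(\xi)-B(\eta)\|_2}{(E(\xi)E(\eta))^{1/2}}\le\frac{16\,|\xi-\eta|^2}{\sqrt\sigma}.
\end{equation}

Suppose that $\mu>m/4$. Then the denominator is at least $\sigma$. The norm of $P(\xi)-P(\eta)$ is the sine of the angle between $\xi$ and $\eta$, which is at most $|\xi-\eta|/\mu$. Also, $\mu|\chi(\xi)-\chi(\eta)|\le2|\xi-\eta|$, because the left side vanishes for $\mu\ge m$. The numerator is therefore at most $3|\xi-\eta|$. Since $\xi-\eta\in\mathbb Z^3$ and $\sigma\ge1$, we obtain \eqref{eq:entry}.

Suppose that $\mu\le m/4$. The numerator vanishes unless the larger frequency exceeds $m/2$. In that case $|\xi-\eta|\ge m/4$, the numerator is at most $\mu$, and the denominator is at least $\mu\sqrt{\nu\sigma}$. Since $\nu^{-1/2}\le m^2\le16|\xi-\eta|^2$, we again obtain \eqref{eq:entry}.

Young's inequality for convolutions now gives $\|[N,B]\yy\|_{E^{-1}}\le16L\sigma^{-1/2}\|\yy\|_E=\|\yy\|_E/12$. The multiplier $\chi$ is supported in $|\xi|\le m$, and $\Sigma=\sigma$ on the support of $1-\chi$. Therefore
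\begin{align*}
(A+\Sigma)\chi\yy_0&=\chi\rr-P[N,1-\chi]\yy_0,\\
(A+\Sigma)(1-\chi)P\yy_1&=(1-\chi)\rr+P[N,(1-\chi)P]\yy_1 .
\end{align*}
Add these identities and use \eqref{eq:energy}.
\end{proof}

\subsection{The Outer Iteration}

To solve $A\uu=\rr_0$, set $\uu_0=\dd_0=\mathbf 0$ and iterate
\begin{equation}\label{eq:iter}
\dd_{j+1}=T\dd_j+\tfrac12\rr_j,\qquad \uu_{j+1}=\uu_j+R\dd_{j+1},\qquad \rr_{j+1}=\rr_j-AR\dd_{j+1}.
\end{equation}
Then $\rr_j=\rr_0-A\uu_j$. The field $T\dd_j$ is available from the previous step, so one step takes one convection-diffusion solve, two Poisson solves and coarse operations. The term $T\dd_j$ compensates for the inexactness of $R$ and makes an inner iteration unnecessary.

\begin{lemma}\label{lem:rate}
Under Assumption~\ref{ass:coarse}, with $\beta=\sigma/(\sigma+\nu m^2/16)$,
\[
\|\rr_j\|_{E^{-1}}\le\frac{30}{1-\beta^2}\Big(\frac{3+\beta^2}{4}\Big)^{j/2}\|\rr_0\|_{E^{-1}} .
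\]
\end{lemma}

\begin{proof}
All norms in this proof are $E^{-1}$-norms. Let $\Gamma=\Sigma(A+\Sigma)^{-1}$ and $X=T(I-T)^{-1}$. Since $\Sigma\le\beta E$, \eqref{eq:energy} gives $\|\Gamma\|\le\beta$. Lemma~\ref{lem:T} gives $\|X\|\le1/5$. Moreover, $AR=(I-\Gamma)(I-T)$.

For small $|t|$, the series $\rr(t)=\sum_j\rr_jt^j$ and $\dd(t)=\sum_j\dd_jt^j$ converge and satisfy
\[
(I-tT)\dd(t)=\tfrac t2\rr(t),\qquad (1-t)\rr(t)=\rr_0-AR\,\dd(t).
\]
Eliminating $\dd(t)$ and using $(I-tT)(I-T)^{-1}=I+(1-t)X$, we get
\begin{equation}\label{eq:gen}
\rr(t)=\big(I+(1-t)X\big)\Big(\big(1-\tfrac t2\big)I-\tfrac t2\Gamma+(1-t)^2X\Big)^{-1}\rr_0 .
\end{equation}
On the disk $|t|^2\le4/(3+\beta^2)$ we have
\[
\big|1-\tfrac t2\big|^2-\tfrac14\beta^2|t|^2
=\tfrac12|1-t|^2+\tfrac12-\tfrac14(1+\beta^2)|t|^2
\ge\tfrac12|1-t|^2+\tfrac18(1-\beta^2).
\]
Dividing by $|1-t/2|+\beta|t|/2\le5/2$ gives
\[
\big|1-\tfrac t2\big|-\tfrac12\beta|t|-\|X\|\,|1-t|^2\ge\tfrac1{20}(1-\beta^2).
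\]
The first factor in \eqref{eq:gen} has norm at most $3/2$. Hence $\rr(t)$ extends analytically to this disk, where its norm is at most $30\|\rr_0\|/(1-\beta^2)$. Cauchy's estimate for the coefficients finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:coarse} hold, and let $\alpha\ge\nu$ and $0<\tau\le1/2$. There is a block scheme with coarse level $m$ and at most
\[
C_L\Big(1+\frac1{\nu m^2}\Big)\log\frac1{\nu\tau}
\]
solves that reduces the residual in $\|\cdot\|_\alpha$ by the factor $\tau$ for every right-hand side.
\end{theorem}

\begin{proof}
Solve $-\Delta\phi=g$, put $\rr_0=P(\ff-F\nabla\phi)$, and take $j$ steps of \eqref{eq:iter}. Set $\uu=\nabla\phi+\uu_j$, and find $p$ from $\nabla p=(I-P)(\ff-F\uu)$. This takes $3j+3$ solves, and the residual is $(\rr_j,0)$. We have
\[
\|\rr_0\|_{-1}\le\|\ff\|_{-1}+(\nu+L)\|g\|\le C_L\nu^{-1}\|(\ff,g)\|_\alpha .
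\]
Furthermore, $\nu|\xi|^2\le E(\xi)\le(1+\sigma)|\xi|^2$ and $(1-\beta^2)^{-1}\le C_L(1+1/(\nu m^2))\le C_L\nu^{-1/2}$. Lemma~\ref{lem:rate} therefore yields
\[
\|\rr_j\|_{-1}\le C_L\nu^{-2}e^{-(1-\beta^2)j/8}\,\|(\ff,g)\|_\alpha ,
\]
and the stated count follows.
\end{proof}

For example, $m=\lceil\nu^{-1/3}\rceil$ gives $O(\nu^{-1/3}\log(1/(\nu\tau)))$ solves, with a coarse problem of dimension $O(1/\nu)$.

\subsection{The Optimal Number of Solves}

Let $n_*$ be the least $n$ with the following property: for each $\ww\in\mathcal W_L$, some block scheme with coarse level $m$ and $n$ solves has, for every real smooth right-hand side, an output with relative residual at most $\tau$ in $\|\cdot\|_\alpha$.

\begin{theorem}\label{thm:sharp}
There are absolute constants $L_0,c>0$ such that the following holds. Let $L\ge L_0$, $\alpha\ge\nu$ and $0<\tau\le\nu\le1/2$, and suppose that
\[
\big(\nu^{-1}\log(1/\tau)\big)^{1/3}\le m\le c\nu^{-1/2}.
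\]
Then
\[
c\,\frac{\log(1/\tau)}{\nu m^2}\le n_*\le C_L\,\frac{\log(1/\tau)}{\nu m^2}.
\]
\end{theorem}

\begin{proof}
The hypotheses give $\nu m^3\ge\log2$ and $m\ge2$, so $\nu m^4\ge1$. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, put $k=3C_*m$ and $U=1/k$. Fix a smooth function $\theta_1$ that equals $1$ on $Z$ and vanishes for $|\xx|\ge2$, and let
\[
\ww=\nabla\times\Big(\theta_1\,\big(0,\ Ux_1,\ -\tfrac12(x_1^2+x_2^2)\big)\Big).
\]
This wind belongs to $\mathcal W_{L_0}$ for an absolute $L_0$, and it satisfies case (II) of Assumption~\ref{ass:vortex}.

Take a scheme with $n_*$ solves that reaches the tolerance $\tau$ for this wind. Restarting it on its own residual, for $j$ cycles in all, gives a block scheme with $jn_*$ solves that reaches $\tau^j$. If $jn_*\le m$ and $c$ is small, then \eqref{eq:range} holds for this scheme. Lemma~\ref{lem:key} gives $\tau^j\ge ce^{-C\nu m^3}$. Since $\nu m^3\ge\log2$, it follows that
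\[
j\log(1/\tau)\le C\nu m^3\qquad\text{whenever }jn_*\le m .
\]
This excludes $n_*=0$. If $1\le n_*\le m$, take $j=\lfloor m/n_*\rfloor\ge m/(2n_*)$ to obtain the claim. If $n_*>m$, the claim follows from $m\ge\log(1/\tau)/(\nu m^2)$.
\end{proof}

Lowering the coarse level cannot decrease $n_*$. Thus, when the range in the theorem contains an integer, the bound $n_*\ge c(\nu^{-1}\log(1/\tau))^{1/3}$ holds for all smaller $m$ as well. Unlike the wind in Theorem~\ref{thm:lower}, the extremal wind here depends on $m$, through its small axial velocity.

\section{Consequences for Preconditioned GMRES}\label{sec:gmres}

We say that a preconditioner $M$ \emph{uses $s$ solves} if $M^{-1}$ is applied by a block scheme with $s\ge1$ solves and no coarse level. The standard block-diagonal and block-triangular preconditioners need one solve with $F$ and one approximate inverse of the Schur complement. In operator form, they are as follows.

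\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Preconditioner & Approximate inverse, up to scaling & $s$\\
\hline
Pressure mass matrix \cite{CG,ES} & $I$ & 1\\
PCD \cite{KLW} & $(-\nu\Delta+\ww\cdot\nabla)\Delta^{-1}$ & 2\\
LSC \cite{Elman,LSC} & $\Delta^{-1}(\nabla\cdot F\nabla)\Delta^{-1}$ & 3\\
\hline
\end{tabular}
\end{center}

\begin{corollary}\label{cor:gmres}
Let $\Omega$ and $\ww$ be as in Theorem~\ref{thm:lower}, let $\alpha>0$, and let $M$ use $s$ solves. If $1\le j\le c\nu^{-1/3}/s$, then there is a right-hand side for which the $j$th iterate of left- or right-preconditioned GMRES, started from zero, has relative residual at least $c$ in $\|\cdot\|_\alpha$.
\end{corollary}

\begin{proof}
Whatever inner product GMRES uses, its $j$th iterate is an output of a block scheme with $js$ solves. Apply Theorem~\ref{thm:lower}(a).
\end{proof}

The bound passes to convergent discretizations. Let $Y=V'\times Q$, with the norm $\|\cdot\|_\alpha$.

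\begin{corollary}\label{cor:fe}
In the setting of Corollary~\ref{cor:gmres}, suppose that $\mathcal A=KM^{-1}$ is bounded and injective on $Y$. Let $\mathcal A_h$ act on finite-dimensional subspaces $Y_h\subset Y$. Suppose that every $y\in Y$ is a limit of elements $y_h\in Y_h$ as $h\to0$, and that $\mathcal A_hy_h\to\mathcal Ay$ whenever $y_h\to y$. Then, for all sufficiently small $h$, there is a right-hand side for which $j$ steps of GMRES for $\mathcal A_h$ leave a relative residual of at least $c/2$.
\end{corollary}

\begin{proof}
Let $y$ be the right-hand side from Corollary~\ref{cor:gmres} for right preconditioning in the inner product of $Y$, and let $y_h\to y$. The vectors $\mathcal Ay,\dots,\mathcal A^jy$ are linearly independent. Otherwise, injectivity would give a polynomial $\pi$ of degree less than $j$ with $\pi(0)=1$ and $\pi(\mathcal A)y=0$, and GMRES would have terminated. The distance from a vector to the span of independent vectors depends continuously on all of them. Since $\mathcal A_h^iy_h\to\mathcal A^iy$ for each $i$, the discrete residual norm converges to the continuous one.
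\end{proof}

The hypotheses hold for conforming finite elements with the block-diagonal and block-triangular preconditioners of \cite{CG}, when the Schur complement is approximated by a multiple of the pressure mass matrix. Indeed, let $Y_h$ be the image of the finite element space under the Riesz map, and apply C\'ea's lemma to each diagonal block. Any mesh-independent bound on the iteration count of these right-preconditioned methods must therefore be at least $c\nu^{-1/3}$ for the flows in Theorem~\ref{thm:lower}.

\section{Concluding Remarks}\label{sec:end}

In three dimensions, the loss of efficiency of the standard block preconditioners at small viscosity cannot be removed by a sharper analysis or by rearranging their solves. One rigidly rotating vortex core forces every block scheme to use at least $c\nu^{-1/3}$ solves in the worst case. On the periodic box this exponent is attained, up to a logarithm, with a coarse problem of dimension $O(1/\nu)$. Theorem~\ref{thm:sharp} gives the exact order of the trade-off between the coarse level and the number of solves, up to wavenumbers of order $\nu^{-1/2}$.

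Our upper bound needs both periodicity and the coarse solve, so the optimal exponent with no-slip walls, or with no coarse level, remains undetermined. The planar case is also open, since the waves of Lemma~\ref{lem:wave} use all three dimensions. Finally, the shift $\sigma$ was chosen to keep the proof short, and the iteration \eqref{eq:iter} has not been tested numerically.

\end{document}
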